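\documentclass[preprint,11pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}

\begin{document}

\begin{frontmatter}

\title{A Dimension Count for Forward Stability of the Schur Form with Fixed Gohberg-Kaashoek Numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof that each Schur decomposition of a complex matrix is forward H\"older stable under perturbations preserving the Gohberg-Kaashoek numbers, a theorem stated by Minenkova, Nitch-Griffin and Olshevsky. The constant depends on the chosen decomposition, and a $7\times7$ example shows that the estimate cannot in general be uniform over all decompositions.
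\end{abstract}

\end{frontmatter}

\section{Introduction}

A \textit{Schur decomposition} of $A\in\CC^{n\times n}$ is a factorization $A=UTU^*$ with a unitary $U$ and an upper triangular $T$. A given decomposition $A_0=U_0T_0U_0^*$ is \textit{forward stable} if matrices near $A_0$ have Schur decompositions with factors near $U_0$ and $T_0$. Distances are measured in the spectral norm.

Minenkova, Nitch-Griffin and Olshevsky observed in \cite{MNO1} that this property can fail. In \cite{MNO2} they gave three conditions under which it holds (Theorems 1.2--1.4 there). We prove these three results in a new way. The first one restricts $A_0$ and allows any small perturbation.

\begin{theorem}[Non-derogatory matrices. H\"older bound]\label{nonderog}
Suppose that $A_0$ has a single Jordan block for each eigenvalue. There are $K,\varepsilon>0$, depending on $A_0$ only, such that for every Schur decomposition $A_0=U_0T_0U_0^*$, each $A$ with $\|A-A_0\|<\varepsilon$ has a Schur decomposition $UTU^*$ with
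\[
\|U-U_0\|+\|T-T_0\|\le K\|A-A_0\|^{1/n}.
\]
\end{theorem}

The other two restrict the perturbation. Let $m_1(A,\lambda)\ge m_2(A,\lambda)\ge\dots$ be the sizes of the Jordan blocks of $A$ at a point $\lambda$ of its spectrum $\sigma(A)$, followed by zeros. The \textit{Gohberg-Kaashoek (GK) numbers} \cite{GK} and their \textit{dual} numbers are
\[
m_i(A)=\sum_{\lambda\in\sigma(A)}m_i(A,\lambda),\qquad k_j(A)=\#\{i:m_i(A)\ge j\}.
\]
In particular, $m_1(A)$ is the degree of the minimal polynomial. Two matrices have the \textit{same Jordan structure} if some bijection between their spectra preserves the block sizes.

\begin{theorem}[Fixed Jordan structure. Lipschitz bound]\label{lipschitz}
There are $K,\varepsilon>0$, depending on $A_0$ only, such that for every Schur decomposition $A_0=U_0T_0U_0^*$, each $A$ with the Jordan structure of $A_0$ and $\|A-A_0\|<\varepsilon$ has a Schur decomposition $UTU^*$ with
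\[
\|U-U_0\|+\|T-T_0\|\le K\|A-A_0\|.
\]
\end{theorem}

The main theorem allows the eigenvalues to split. We measure their displacement by
\[
\rho(A)=\max_{\mu\in\sigma(A)}\operatorname{dist}(\mu,\sigma(A_0)).
\]

\begin{theorem}[Fixed GK numbers. H\"older bound]\label{main}
Let $A_0=U_0T_0U_0^*$ be any Schur decomposition, and let $d=m_1(A_0)$. There are $\varepsilon\in(0,1]$, depending on $A_0$ only, and $K_1,K>0$, depending on this decomposition, such that each $A$ with the GK numbers of $A_0$ and $\|A-A_0\|<\varepsilon$ has a Schur decomposition $UTU^*$ with
\begin{equation}\label{sharp}
\|U-U_0\|+\|T-T_0\|\le K_1\bigl(\|A-A_0\|+\rho(A)\bigr)\le K\|A-A_0\|^{1/d}.
\end{equation}
In particular, since $d\le n$,
\begin{equation}\label{holder}
\|U-U_0\|+\|T-T_0\|\le K\|A-A_0\|^{1/n}.
\end{equation}
\end{theorem}

Inequality \eqref{holder} is the conclusion of \cite[Theorem 1.4]{MNO2}. The constants are described there as depending on $A_0$ only, while in the proof they are built from $T_0$. We can make either one of $K,\varepsilon$ in \eqref{holder} independent of the decomposition (Remark~\ref{constants}). If the statement is read as asking this of both at once, it is false.

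\begin{proposition}[No uniform constants]\label{nonuniform}
Let $A_0\in\CC^{7\times7}$ be the nilpotent Jordan matrix with blocks of sizes $5,1,1$. No single pair $K,\varepsilon>0$ gives the conclusion \eqref{holder} of Theorem~\ref{main} for all Schur decompositions of $A_0$.
\end{proposition}

The only earlier argument for \eqref{holder} that we know is the one in \cite{MNO2}. It reduces $T_0$ to a permuted invariant factor form by a triangular similarity, matches the invariant factors of the two matrices, and perturbs the chains of basis vectors. The reduction it uses does not always exist (Example~\ref{noform}). Our proof constructs no canonical basis and has no recursion. We write down one triangular matrix $T_1$ near $T_0$, and show by the rank-nullity theorem that the equation $(U_0^*AU_0)X=XT_1$ has many solutions. One of them must then be near $I$, and its QR factorization gives $U$.

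The ingredients have a history. The final QR step is taken from \cite{MNO2}. Obtaining a similarity from the dimension of the solution space of such an equation is Wasow's idea \cite{W}; see also \cite{L}. Matrices with given GK numbers form a \textit{sheet} of $\mathfrak{gl}_n$. Moving in a sheet by adding a diagonalizable matrix, and comparing block triangular with strictly block triangular matrices, are familiar devices in that theory; see \cite{K,R} and \cite[Section 3]{GP}. The corresponding stability questions for a single invariant subspace are studied in \cite{GR,O}.

\medskip
{\bf Structure of the paper.}

Section 2 collects standard facts and turns them into a criterion for stability. Section 3 applies the criterion to Theorem~\ref{lipschitz}. Section 4, which does not use Section 3, proves Theorem~\ref{main} and deduces Theorem~\ref{nonderog}. Section 5 contains the proof of Proposition~\ref{nonuniform}.

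\section{Auxiliary Results}

Throughout, $A_0=U_0T_0U_0^*$ is a Schur decomposition and
\[
B=U_0^*AU_0,\qquad d=m_1(A_0),\qquad k_j=k_j(A_0).
\]
Thus $\|B-T_0\|=\|A-A_0\|$ and $k_1+\dots+k_d=n$. The letter $C$ denotes positive constants that depend on $A_0$ only and may change from one occurrence to the next.

\subsection{Perturbation of Eigenvalues and Kernels}

Let $p$ be the minimal polynomial of $A_0$, and let $\|A-A_0\|\le1$. For $\mu\in\sigma(A)$,
\[
\operatorname{dist}(\mu,\sigma(A_0))^d\le|p(\mu)|\le\|p(A)\|=\|p(A)-p(A_0)\|\le C\|A-A_0\|.
\]
This gives the classical estimate
\begin{equation}\label{eig}
\rho(A)\le C\|A-A_0\|^{1/d}.
\end{equation}

\begin{lemma}\label{kernel}
Let $L_0,L$ be operators on a finite-dimensional inner product space, and let $2\tau$ be the least nonzero singular value of $L_0$ $($put $\tau=1$ if $L_0=0)$. If $\|L-L_0\|\le\tau$, then $\dim\ker L\le\dim\ker L_0$. In the case of equality, for each $x_0\in\ker L_0$ there is $x\in\ker L$ with
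\[
\|x-x_0\|\le\tau^{-1}\|L-L_0\|\,\|x_0\|.
\]
\end{lemma}

\begin{proof}
For $y\in\mathcal Y=(\ker L_0)^\perp$ we have $\|Ly\|\ge\tau\|y\|$. Hence $\ker L\cap\mathcal Y=\{0\}$, which gives the first claim. In the case of equality $\ker L$ is a complement of $\mathcal Y$. Write $x_0=x+y$ with $x\in\ker L$ and $y\in\mathcal Y$. Then $\tau\|y\|\le\|Ly\|=\|(L-L_0)x_0\|$.
\end{proof}

\subsection{Dual GK Numbers}

The dual numbers govern two kinds of dimensions. Both facts are known; for the relation between kernels and GK numbers compare \cite{MO}.

\begin{lemma}\label{dual}
Let $M$ be a matrix with the GK numbers of $A_0$.
\begin{itemize}
\item[(i)] If $p$ is a monic polynomial of degree $j\le d$, then $\dim\ker p(M)\le k_1+\dots+k_j$. There are $\mu_1,\dots,\mu_d\in\sigma(M)$ such that equality holds for each of the polynomials $(z-\mu_1)\cdots(z-\mu_j)$.
\item[(ii)] The matrices commuting with $M$ form a space of dimension $k_1^2+\dots+k_d^2$.
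\end{itemize}
\end{lemma}

\begin{proof}
For $s\ge1$ let $w(\lambda,s)$ be the number of Jordan blocks of $M$ at $\lambda$ of size at least $s$. The nonzero numbers $w(\lambda,s)$ are a rearrangement of $k_1\ge\dots\ge k_d$, because for each $i\ge1$ both lists have exactly $m_i(M)$ entries that are at least $i$.

(i) For $p(z)=\prod_\lambda(z-\lambda)^{a_\lambda}$ we have
\[
\dim\ker p(M)=\sum_\lambda\sum_{s=1}^{a_\lambda}w(\lambda,s).
\]
This sum has $j$ terms, so it is at most $k_1+\dots+k_j$. To get equality, list the pairs $(\lambda,s)$ with $w(\lambda,s)>0$ by decreasing $w$, breaking ties by increasing $s$. The pairs with a given $\lambda$ then occur in the order $s=1,2,\dots$. Take for $\mu_j$ the eigenvalue in the $j$th pair.

(ii) By the formula of Frobenius \cite[Chapter VIII]{G}, the dimension equals
$\sum_\lambda\sum_{i,l}\min\{m_i(M,\lambda),m_l(M,\lambda)\}=\sum_{\lambda,s}w(\lambda,s)^2$.
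\end{proof}

\subsection{A Criterion for Stability}

The next lemma is a quantitative form of Wasow's argument, followed by a QR factorization.

\begin{lemma}\label{criterion}
Let $T_1$ be upper triangular, and suppose that the solutions $X$ of $BX=XT_1$ form a space of dimension at least $k_1^2+\dots+k_d^2$. Then $A$ has a Schur decomposition $UTU^*$ with
\[
\|U-U_0\|+\|T-T_0\|\le C\gamma,\qquad\text{where }\gamma=\|A-A_0\|+\|T_1-T_0\|.
\]
\end{lemma}

\begin{proof}
It suffices to find a unitary $Q$ such that $T=Q^*BQ$ is upper triangular and $\|Q-I\|\le C\gamma$. Indeed, we can then take $U=U_0Q$, and
\[
\|T-T_0\|\le\|B-T_0\|+2\|A_0\|\,\|Q-I\|.
\]

Give $\CC^{n\times n}$ the Frobenius inner product and set
\[
L_0X=T_0X-XT_0,\qquad LX=BX-XT_1.
\]
Then $\|L-L_0\|\le\gamma$, $L_0I=0$, and the singular values of $L_0$ depend on $A_0$ only. By the hypothesis and Lemma~\ref{dual}(ii), $\dim\ker L\ge\dim\ker L_0$. So if $\gamma$ is below a suitable $\gamma_0=\gamma_0(A_0)>0$, Lemma~\ref{kernel} gives an $X$ with $BX=XT_1$ and $\|X-I\|\le C\gamma\le\frac12$. Factor $X=QR$ by the Gram-Schmidt process. The map $X\mapsto Q$ is smooth on invertible matrices and fixes $I$, so $\|Q-I\|\le C\gamma$. Also $Q^*BQ=RT_1R^{-1}$ is upper triangular.

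If $\gamma\ge\gamma_0$, any unitary $Q$ that triangularizes $B$ will do, since $\|Q-I\|\le2\le2\gamma/\gamma_0$.
\end{proof}

\section{Fixed Jordan Structure and Lipschitz Stability}

When no eigenvalue splits, we obtain $T_1$ by shifting $T_0$ on each root subspace. The Lipschitz bound on eigenvalues derived along the way is known; see \cite{BOP}.

\begin{proof}[Proof of Theorem~\ref{lipschitz}]
Let $\lambda_1,\dots,\lambda_q$ be the distinct eigenvalues of $A_0$, with algebraic multiplicities $a_1,\dots,a_q$. The matrix $A$ also has $q$ distinct eigenvalues. By continuity of the spectrum, for small $\varepsilon$ exactly one of them, $\mu_i$, lies near $\lambda_i$, and its multiplicity is $a_i$. Let $g$ and $g_0$ be the derivatives of order $a_i-1$ of the characteristic polynomials of $A$ and $A_0$. Then $g(\mu_i)=0$ and $\lambda_i$ is a simple zero of $g_0$, so
\[
|\mu_i-\lambda_i|\le C|g_0(\mu_i)|=C|g_0(\mu_i)-g(\mu_i)|\le C\|A-A_0\|.
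\]
For small $\varepsilon$, Lemma~\ref{kernel} gives
\[
\dim\ker(A-\mu_iI)^s\le\dim\ker(A_0-\lambda_iI)^s,\qquad s=1,\dots,n.
\]
The two sides have the same sum over $i$, as the Jordan structures agree. So they are equal, and the blocks of $A$ at $\mu_i$ have the same sizes as those of $A_0$ at $\lambda_i$.

Let $P_i$ be the spectral projector of $T_0$ at $\lambda_i$. It is a polynomial in $T_0$, hence upper triangular, and its norm depends on $A_0$ only. The matrix
\[
T_1=T_0+\sum_{i=1}^q(\mu_i-\lambda_i)P_i
\]
is therefore upper triangular, similar to $B$, and within $C\|A-A_0\|$ of $T_0$. Write $T_1=Y^{-1}BY$. The solutions of $BX=XT_1$ are the matrices $ZY$ with $Z$ commuting with $B$, so Lemmas~\ref{dual}(ii) and~\ref{criterion} finish the proof.
\end{proof}

\section{Fixed Gohberg-Kaashoek Numbers and H\"older Stability}

When an eigenvalue splits, different parts of its root subspace need different shifts. It is tempting to define them in a Jordan basis whose matrix is triangular, but such a basis may not exist.

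\begin{example}\label{noform}
Let
\[
T_0=\begin{bmatrix}0&1&1&0\\0&0&0&0\\0&0&0&1\\0&0&0&0\end{bmatrix}.
\]
Suppose that $S$ is upper triangular and $J=S^{-1}T_0S$ is a Jordan matrix up to a reordering of the basis. The similarity multiplies each entry of the first superdiagonal by a nonzero number, so $J_{12}\ne0$, $J_{23}=0$ and $J_{34}\ne0$. Each row and column of $J$ has at most one nonzero entry, so all the other entries vanish. Then $J^2=0$, whereas $T_0^2\ne0$. Thus \cite[Lemma 4.2]{MNO2} fails for this matrix.
\end{example}

We need much less, and Gaussian elimination provides it. The following lemma is a form of the Bruhat decomposition.

\begin{lemma}\label{basis}
For any subspaces $\cM_1\subset\dots\subset\cM_d=\CC^n$ there is an invertible upper triangular $S$ such that each $\cM_j$ is spanned by some of the columns of $S$.
\end{lemma}

\begin{proof}
Choose a basis of $\cM_1$, extend it to a basis of $\cM_2$, and so on. Go through the vectors in this order. As long as the last nonzero coordinate of the current vector is in the same position as that of an earlier vector, cancel it by subtracting a multiple of the earlier one. The spans of initial segments do not change, and at the end the $n$ positions are distinct. Sorted by position, the vectors are the columns of $S$.
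\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
\textit{Step 1. Two chains of kernels.}
Take $\mu_1,\dots,\mu_d$ from Lemma~\ref{dual}(i) applied to $B$, and let $\lambda_j$ be an eigenvalue of $T_0$ nearest to $\mu_j$. Put $\cM_0=\cN_0=\{0\}$ and
\[
\cM_j=\ker\prod_{i=1}^j(T_0-\lambda_iI),\qquad
\cN_j=\ker\prod_{i=1}^j(B-\mu_iI).
\]
By \eqref{eig}, the two products differ by at most $C\|A-A_0\|^{1/d}$. There are only finitely many sequences $(\lambda_1,\dots,\lambda_d)$ in $\sigma(A_0)$, and for each of them the singular values of the first product depend on $A_0$ only. So for small $\varepsilon=\varepsilon(A_0)$, Lemmas~\ref{kernel} and~\ref{dual}(i) give
\[
k_1+\dots+k_j=\dim\cN_j\le\dim\cM_j\le k_1+\dots+k_j.
\]
Both chains thus increase from $\{0\}$ to $\CC^n$, and the dimension grows by $k_j$ at step $j$. By definition,
\begin{equation}\label{down}
(T_0-\lambda_jI)\cM_j\subset\cM_{j-1},\qquad(B-\mu_jI)\cN_j\subset\cN_{j-1}.
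\end{equation}

\textit{Step 2. The triangular matrix.}
Take $S$ from Lemma~\ref{basis}, fixing one choice for each of the finitely many chains $(\cM_j)$ that can occur. Let $\kappa$ be the largest of the numbers $\|S\|\,\|S^{-1}\|$; it does not depend on $A$. Say that a column of $S$ has \textit{level} $j$ if it lies in $\cM_j$ but not in $\cM_{j-1}$. There are $k_j$ such columns. Let $D$ be the matrix that multiplies each column of level $j$ by $\mu_j-\lambda_j$, and put
\[
T_1=T_0+D.
\]
Since $S^{-1}DS$ is diagonal, $T_1$ is upper triangular and $\|T_1-T_0\|\le\kappa\rho(A)$. The matrix $D-(\mu_j-\lambda_j)I$ maps $\cM_j$ into $\cM_{j-1}$, so \eqref{down} gives
\begin{equation}\label{down1}
(T_1-\mu_jI)\cM_j\subset\cM_{j-1}.
\end{equation}

\textit{Step 3. The count.}
Consider the spaces of matrices
\[
\mathcal E=\{X:X\cM_j\subset\cN_j\text{ for all }j\ge1\},\qquad
\mathcal F=\{X:X\cM_j\subset\cN_{j-1}\text{ for all }j\ge1\}.
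\]
An element of $\mathcal E$ is specified by sending each column of level $j$ to an arbitrary vector of $\cN_j$. The same holds for $\mathcal F$ with $\cN_{j-1}$ in place of $\cN_j$. Hence
\[
\dim\mathcal E-\dim\mathcal F=\sum_{j=1}^dk_j(\dim\cN_j-\dim\cN_{j-1})=\sum_{j=1}^dk_j^2.
\]
By \eqref{down}, \eqref{down1} and the identity
\[
BX-XT_1=(B-\mu_jI)X-X(T_1-\mu_jI),
\]
the map $X\mapsto BX-XT_1$ sends $\mathcal E$ into $\mathcal F$. Its kernel therefore has dimension at least $\sum_jk_j^2$, and Lemma~\ref{criterion} yields a Schur decomposition with
\[
\|U-U_0\|+\|T-T_0\|\le C\bigl(\|A-A_0\|+\kappa\rho(A)\bigr).
\]
Together with \eqref{eig}, this proves \eqref{sharp}.
\end{proof}

\begin{remark}
The first bound in \eqref{sharp} has the right order for every admissible $A$. Indeed, any Schur decomposition of $A$ satisfies $\|A-A_0\|\le\|T-T_0\|+2\|A_0\|\,\|U-U_0\|$, and comparing diagonals gives $\rho(A)\le\|T-T_0\|$.
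\end{remark}

\begin{proof}[Proof of Theorem~\ref{nonderog}]
A matrix is non-derogatory exactly when its powers of order $0,\dots,n-1$ are linearly independent. This condition is open, so all $A$ near $A_0$ have the GK numbers $n,0,\dots,0$, and Theorem~\ref{main} applies.

It remains to choose one $K$ for all decompositions. Let $\cG$ be an invariant subspace of $A_0$, and let $p$ be the characteristic polynomial of $A_0|_{\cG}$. Then $\cG\subset\ker p(A_0)$, and Lemma~\ref{dual}(i), with all $k_j=1$, forces equality. Since $p$ divides the characteristic polynomial of $A_0$, there are finitely many invariant subspaces. So there are finitely many $U_0$, up to right multiplication by a diagonal unitary $\Phi$. Replacing $U_0,U$ by $U_0\Phi,U\Phi$ does not change $\|U-U_0\|+\|T-T_0\|$, and we take the largest of finitely many constants.
\end{proof}

\begin{remark}\label{constants}
In \eqref{holder} one may instead let $K$ depend on $A_0$ only and $\varepsilon$ on the decomposition. For $d=n$ this is contained in Theorem~\ref{nonderog}. For $d<n$, the right side of \eqref{sharp} is at most $\|A-A_0\|^{1/n}$ once $\varepsilon$ is small enough.
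\end{remark}

\section{The Choice of Decomposition and Failure of Uniformity}

The number $\kappa$ is the only constant in Section 4 that depends on the decomposition. We now show that no other argument can remove this dependence.

\begin{proof}[Proof of Proposition~\ref{nonuniform}]
In the standard basis, $A_0e_{i+1}=e_i$ for $i=1,\dots,4$, and $A_0$ annihilates $e_1,e_6,e_7$. For small $\eta>0$ put
\[
A=A_0+\eta^8e_5e_2^*.
\]
This matrix also annihilates $e_1,e_6,e_7$. Its other eigenvalues are the four roots of $\mu^4=\eta^8$, with eigenvectors
\[
x_\mu=e_1+\mu e_2+\mu^2e_3+\mu^3e_4+\mu^4e_5=e_1+O(\eta^2).
\]
So $A$ is diagonalizable, its range is spanned by the $x_\mu$, and its nonzero GK numbers are $5,1,1$, as for $A_0$.

With $c=(1+\eta^2)^{-1/2}$, let $U_0$ be the unitary matrix with columns
\[
c(e_1+\eta e_6),\quad c(e_6-\eta e_1),\quad c(e_7+\eta e_2),\quad c(e_2-\eta e_7),\quad e_3,\quad e_4,\quad e_5.
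\]
The matrix $A_0$ maps each column into the span of the preceding ones, so $U_0^*A_0U_0$ is upper triangular.

Suppose that one pair $K,\varepsilon$ serves all these decompositions. Then, as $\eta\to0$, there are Schur decompositions $A=UTU^*$ with $\|U-U_0\|\le K\eta^{8/7}=o(\eta)$. The first three columns of $U$ are
\[
u_1=e_1+\eta e_6+o(\eta),\quad u_2=e_6-\eta e_1+o(\eta),\quad u_3=e_7+\eta e_2+o(\eta).
\]
Their span $\cG$ is $A$-invariant, so $A\cG\subset\cG\cap\{e_6,e_7\}^\perp$. This intersection is a line, because $u_2\to e_6$ and $u_3\to e_7$. Since $e_1^*A=e_2^*$, we have $Au_3\ne0$. Thus $A\cG$ is an invariant line in the range of $A$, and it is spanned by one of the $x_\mu$. Comparing first coordinates gives $Au_i=(e_2^*u_i)x_\mu$ for $i=1,2,3$, and hence
\[
\mu=\operatorname{tr}(A|_{\cG})=\sum_{i=1}^3u_i^*Au_i=\sum_{i=1}^3(e_2^*u_i)(u_i^*x_\mu).
\]
The eigenvector $u_1$ has a nonzero sixth coordinate, so it is not in the range of $A$. Therefore $Au_1=0$, and the first term vanishes. The second term is $o(\eta)O(\eta)$, and the third is $O(\eta)o(\eta)$. So $\mu=o(\eta^2)$, which contradicts $|\mu|=\eta^2$.
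\end{proof}

In summary, when the GK numbers are preserved, a fixed Schur decomposition needs to move only in proportion to the displacement of the matrix and of its eigenvalues. The factor of proportionality cannot in general be bounded in terms of the matrix alone.

\begin{thebibliography}{99}

\bibitem{BOP} T. Bella, V. Olshevsky, U. Prasad, \textit{Lipschitz stability of canonical Jordan bases of $H$-selfadjoint matrices under structure-preserving perturbations}, Linear Algebra Appl., 428, 2008, 2130--2176.

\bibitem{G} F. R. Gantmacher, \textit{The Theory of Matrices}, Vol. 1, Chelsea, New York, 1959.

\bibitem{GK} I. Gohberg, M. A. Kaashoek, \textit{Unsolved problems in matrix and operator theory}, Integral Equations Operator Theory, 1, 1978, 278--283.

\bibitem{GR} I. Gohberg, L. Rodman, \textit{On the distance between lattices of invariant subspaces of matrices}, Linear Algebra Appl., 76, 1986, 85--120.

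\bibitem{GP} R. Goldin, M. Precup, \textit{Matrix Hessenberg schemes over the minimal sheet}, arXiv:2501.02639.

\bibitem{K} H. Kraft, \textit{Parametrisierung von Konjugationsklassen in $\mathfrak{sl}_n$}, Math. Ann., 234, 1978, 209--220.

\bibitem{L} J. Leiterer, \textit{Local and global similarity of holomorphic matrices}, arXiv:1703.09524.

\bibitem{MO} V. Matsaev, V. Olshevsky, \textit{Cyclic dimensions, kernel multiplicities, and Gohberg-Kaashoek numbers}, Linear Algebra Appl., 239, 1996, 161--174.

\bibitem{MNO1} A. Minenkova, E. Nitch-Griffin, V. Olshevsky, \textit{Backward stability of the Schur decomposition under small perturbation}, arXiv:2108.02312.

\bibitem{MNO2} A. Minenkova, E. Nitch-Griffin, V. Olshevsky, \textit{Gohberg-Kaashoek numbers and forward stability of the Schur canonical form}, arXiv:2110.15334.

\bibitem{O} V. Olshevsky, \textit{A condition for the closeness of the sets of the invariant subspaces of close matrices in terms of their Jordan structures}, Siberian Math. J., 30, 1989, 580--586.

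\bibitem{R} R. W. Richardson, \textit{Conjugacy classes in parabolic subgroups of semisimple algebraic groups}, Bull. London Math. Soc., 6, 1974, 21--24.

\bibitem{W} W. Wasow, \textit{On holomorphically similar matrices}, J. Math. Anal. Appl., 4, 1962, 202--206.

\end{thebibliography}

\end{document}
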